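# Monte-Carlo Envelopes for Full Ranking: How Many Simulations Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transductive conformal prediction for full ranking relies on an envelope that contains the ranks of $n$ calibration items among $n+m$ items. The envelope is fitted to $K$ simulated rank vectors, and its coverage is read off the same simulations. We determine how large $K$ must be when the shape of the envelope is free. With $\tau=\min(n,m)$ and $L=\log(e^2+\tau K^{-2/3})$, the largest gap between simulated and true coverage has expectation of exact order
$$\min\{1,\ (L\log L/K)^{1/3},\ \tau^{1/4}K^{-1/2}\}$$
for all $n,m,K$. This gives a threshold at $K\asymp\log\tau\log\log\tau$. Far above it, every fitted envelope is asymptotically valid. Far below it, the coverage of the quantile envelope tends to zero. We also prove that the narrowest fitted envelope undercovers by a polynomial amount. These results replace a published guarantee, which they show to be false.

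## 1 Introduction

Simulation is a standard way to build simultaneous bands. One draws many trajectories and adjusts a band until it contains most of them. Fermanian, Humbert and Blanchard (2025) use this device to quantify the uncertainty of ranking algorithms. They know the relative order of $n$ calibration items, and need bounds on the ranks of these items once $m$ new items are added. They consider a linear and a quantile envelope, and suggest that other shapes could give smaller prediction sets.

Our objective is to find the price of this freedom. An envelope has $2n$ parameters, so it can adapt to accidents of the simulation. Formally, let $P$ be the law of the sorted ranks and $P_K$ the empirical law of $K$ simulations. We want the order of
$$\Delta(n,m,K)=\mathbb E\max_{E}|P_K(E)-P(E)|,\tag{1}$$
where $E$ ranges over all envelopes. Parameter counting gives $\Delta\le C\sqrt{n/K}$, which asks for more simulations than items. The guarantee of Fermanian et al. suggests that about $\log n$ simulations are enough. Neither is the right order.

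**Contributions.** We determine (1) up to universal constants in all three variables (Theorem 3.1). This gives a coverage guarantee for every fitted envelope (Corollary 3.2). We then show that the losses it allows do occur. The quantile envelope collapses below the threshold $\log\tau\log\log\tau$ (Theorem 4.1), and minimizing the width causes undercoverage far above it (Theorem 4.2). The main tool is a bound, valid for an arbitrary drift, on the time that a random walk spends near its maximum.

## 2 Background

### 2.1 Envelopes in conformal ranking

For exchangeable items without ties, the sorted ranks of the calibration items form a uniform $n$-subset of $\{1,\dots,n+m\}$ (see Gazin et al., 2024). Suppose an envelope misses this vector with probability at most $\delta<\alpha$. Fermanian et al. replace each calibration score by its maximum over the envelope. They then use the $\lceil(1-\alpha+\delta)(n+1)\rceil$-th smallest of these values as a threshold. The resulting sets cover each test rank with probability at least $1-\alpha$.

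### 2.2 Monte-Carlo guarantees

Proposition 4.2 of that paper states that any envelope containing a fraction $1-\delta$ of the simulations has miscoverage at most
$$\delta+4\sqrt{\log(nK)/K}.\tag{2}$$
The proof uses a multivariate Dvoretzky–Kiefer–Wolfowitz bound $n(K+1)e^{-2Kt^2}$, quoted from Naaman (2021). We show that (2) fails. Our lower bound on (1) uses only one-sided envelopes, so the quoted inequality cannot hold for all $n$ and $K$ either. The reduction in Section 2.1 is unaffected.

### 2.3 Related work

Calibrating a nested family of regions by simulation is classical (Dwass, 1957; Buja and Rolke; Myllymäki et al., 2017). Song et al. (2026) apply it to conformal p-values. Korpela et al. (2014) fit minimum-width envelopes and correct their overfitting by cross-validation. In ranking, Liao et al. (2026) replace the envelope by the marginal laws of the ranks, which does not give simultaneous bounds.

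The closest mathematical work that we know is by Kuelbs and Zinn (2015), on the probability that a process stays below a barrier. They prove uniform consistency over boundedly compact families of barriers after adding an independent shift to the process. We borrow this use of a shift. Our barriers are unrestricted and our process is pinned at both ends, and the main issue is the dependence on its length.

Bounding slow empirical processes from above by bracketing, and from below by selecting cells with positive fluctuations, is classical (Dudley, 1982). So is the logarithmic time scale near a pinned end (Darling and Erdős, 1956; Jaeschke, 1979).

## 3 Monte-Carlo error over all envelopes

**Notation:** $N=n+m$ and $\tau=\min(n,m)$. Positive constants $c,C$ may change from line to line, and are universal unless stated otherwise.

### 3.1 Setting

Let $P$ be the uniform law on the integer vectors $1\le\omega_1<\dots<\omega_n\le N$. Let $P_K$ be the empirical law of $K$ independent draws. An *envelope* is a set
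$$E=\{\omega: R_i^-\le\omega_i\le R_i^+\text{ for all }i\}.$$
For nonempty $E$ we take $R^\pm$ as tight as possible, and define the *width* $w(E)=\sum_i(R_i^+-R_i^-)$.

An envelope $\widehat E$ computed from the simulations is *fitted at level $\delta$* if $P_K(\widehat E)\ge1-\delta$ almost surely. Its miscoverage is $\operatorname{mis}(\widehat E)=1-\mathbb E P(\widehat E)$.

### 3.2 Main results

**Theorem 3.1.** *Let $L=\log(e^2+\tau K^{-2/3})$ and*
$$\rho=\min\Big\{1,\ \Big(\frac{L\log L}{K}\Big)^{1/3},\ \frac{\tau^{1/4}}{\sqrt K}\Big\}.$$
*For all $n,m,K\ge1$, we have $c\rho\le\Delta(n,m,K)\le C\rho$.*

For a small target error $\varepsilon$, the necessary and sufficient number of simulations therefore has order

- $\sqrt\tau/\varepsilon^2$ when $\tau\le\varepsilon^{-2}$;
- $\varepsilon^{-3}\log\tau\log\log\tau$ when $\tau\ge\varepsilon^{-3}$.

Since $1-P(\widehat E)\le\delta+(P_K-P)(\widehat E)$, we obtain the following guarantee.

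**Corollary 3.2.** *Every envelope fitted at level $\delta$ satisfies $\operatorname{mis}(\widehat E)\le\delta+C\rho$. The method of Section 2.1 is thus valid for any fitted envelope, with $\delta+C\rho$ in place of $\delta$, whenever $\delta+C\rho<\alpha$.*

The lower-bound construction explains the formula. A trajectory has $B\asymp L\log L$ nearly independent occasions to approach a boundary that it seldom crosses. Place $W$ checkpoints at each occasion. A trajectory crosses at one given checkpoint and nowhere else with probability about $1/(BW^{3/2})$. Checkpoints can therefore be tuned to individual simulations when $W\asymp(K/B)^{2/3}$, and together they carry mass $W^{-1/2}$. The last regime begins when there are too few coordinates to place that many checkpoints.

## 4 Coverage of fitted envelopes

### 4.1 Quantile envelope

The *hull* is the smallest envelope containing all $K$ simulations. It contains the quantile envelope, whose boundaries are coordinatewise empirical quantiles.

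**Theorem 4.1.** *Let $\tau\to\infty$.*

1. *If $K/(\log\tau\log\log\tau)\to\infty$, every envelope fitted at level $\delta$ has miscoverage at most $\delta+o(1)$.*
2. *If $K/(\log\tau\log\log\tau)\to0$, the miscoverage of the hull tends to $1$. The same then holds for the quantile envelope at any level.*

For $n=m$ and $K\sim\log n\sqrt{\log\log n}$, the remainder in (2) vanishes while the coverage of the quantile envelope tends to zero. This regime is far from the values of $K$ used in practice. The next result concerns much larger $K$.

### 4.2 Optimized envelopes

**Theorem 4.2.** *Fix $\delta\in(0,1)$. There are constants $c_\delta,C_\delta>0$ such that, whenever $C_\delta\le K\le c_\delta\tau^{3/2}$:*

1. *some envelope fitted at level $\delta$ has miscoverage at least $\delta+c_\delta\rho$;*
2. *every minimizer of $w(E)$ subject to $P_K(E)\ge1-\delta$ has miscoverage at least $\delta+c_\delta K^{-1/3}$.*

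Part 1 shows that Corollary 3.2 is optimal in this range. Part 2 shows that simply minimizing the width loses almost as much. It contradicts (2) when $n=m=K$ is large.

**Remark 4.3.** The loss comes from using the simulations twice. If a nested family is fixed beforehand, its smallest member containing $k$ simulations has coverage at least $k/(K+1)$, by exchangeability. The linear envelope therefore loses at most $1/(K+1)$. Any learned shape can be made valid by calibrating its inflation on fresh simulations.

## 5 Conclusion

We have determined how many simulations are needed to validate rank envelopes of arbitrary shape. Our constants are not explicit, so the recalibration of Remark 4.3 remains the practical choice.

Two limitations remain. For $K$ above $\tau^{3/2}$, we prove optimality for the uniform error (1), but not for miscoverage at a fixed $\delta$. For the narrowest envelope, our upper and lower bounds differ by the factor $(L\log L)^{1/3}$.

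# Appendix

## A Proofs

### A.1 Reduction to a random walk

Taking complements in $\{1,\dots,N\}$ reverses the coordinatewise order and preserves envelopes, hulls and widths. We may thus assume $n\le m$, so that $\tau=n$.

The atoms of $\omega_1$ are at most $1/2$, so some envelope $\{\omega_1\le x\}$ has probability in $[1/4,3/4]$. Boxes in $\mathbb R^n$ have VC dimension $2n$. Hence
$$cK^{-1/2}\le\Delta\le C\sqrt{n/K}.\tag{3}$$
This proves Theorem 3.1 for bounded $n$, and we assume from now on that $n$ is large.

Let $G_1,G_2,\dots$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $p=(n+1)/(N+1)\le2/3$. Their variance is $\sigma^2=(1-p)/p^2$, so $\sigma\asymp N/n$ and $1/\sigma<2$. Put
$$S_t=\sum_{i\le t}(G_i-1/p)/\sigma.$$
Given $S_{n+1}=0$, the vector $(\sigma S_t+t/p)_{t\le n}$ has law $P$. We write $\mathbb P$ for the law of the free walk and keep $P$ for the conditioned law.

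Let $\bar\Phi$ be the standard normal tail, and let $\operatorname{osc}_k=\max_{s,t\le k}(S_t-S_s)$. We use four facts.

- **(F1)** $|\mathbb P(S_k>x\sqrt k)-\bar\Phi(x)|\le C/\sqrt k$.
- **(F2)** $\mathbb Ee^{u\operatorname{osc}_k}\le Ce^{Cu^2k}$ for $0\le u\le c_0$.
- **(F3)** $S_k$ lives on a lattice of span $1/\sigma$, with atoms at most $C/(\sigma\sqrt k)$. For $k\ge C_A$, the lattice points in $[-A\sqrt k,A\sqrt k]$ have mass at least $c_A/(\sigma\sqrt k)$.
- **(F4)** For $k\le2n/3$, the density of $(S_1,\dots,S_k)$ under $P$ with respect to $\mathbb P$ is at most $C$. For $n\ge C_A$, it is at least $c_A$ on $\{|S_k|\le A\sqrt n\}$.

The steps have uniformly exponential tails, so (F1) and (F2) follow from the Berry–Esseen and Doob inequalities. The upper bound in (F3) follows by Fourier inversion from $|\mathbb Ee^{iuG_1}|^{-2}=1+2\sigma^2(1-\cos u)$, and from $p\le1/\sigma$ when $k=1$. The lower bound follows from unimodality, since (F1) gives mass at least $c_A$ to both intervals $\pm[A,A+1]\sqrt k$. The density in (F4) equals $\mathbb P(S_{n+1-k}=-x)/\mathbb P(S_{n+1}=0)$ at $S_k=x$, so (F3) applies.

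Sections A.2–A.4 use only (F1), (F2) and the first sentence of (F3). They therefore apply to $-S$ as well.

### A.2 Time spent near the maximum

Let $\ell\le M$ be powers of two, and let $f$ be any real function on $\{0,\dots,M-1\}$. Put $X=\max_t(S_t-f_t)$, and let $X_I$ be the same maximum over $t\in I$. For a power of two $k\le M$, the *$k$-cells* are the intervals $[jk,(j+1)k)$ that partition $[0,M)$.

Let $\psi>0$ be bounded and nondecreasing, with $\psi(x+u)\le e^{\lambda u}\psi(x)$ for $u\ge0$. Define
$$T(k,x)=\sum_{k\text{-cells }I}\mathbb E[\psi(X);X_I\ge X-x],\qquad \Pi=\sum_{\ell\text{-cells }I}\mathbb E\psi(X_I)\ \ge\ \mathbb E\psi(X).$$

**Lemma A.1.** *There is a universal $\lambda_0>0$ such that the following hold if $0\le\lambda\le\min(\lambda_0,\ell^{-1/2})$.*

*(a) For $x\ge\sqrt k$, $T(k,x)\le C(x^2/k)e^{\lambda x}\Pi$.*

*(b) Let $t^*$ be the first maximizer of $S-f$. Let $\theta>0$ satisfy $\lambda\theta\le\lambda_0$, and put $D=\max_{s<M}(S_{t^*}-S_s-|t^*-s|/\theta)$. Then $\mathbb E[\psi(X)D]\le C\theta\Pi$.*

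The *unweighted* case is $\psi=1$, $\lambda=0$, $\ell=M$, where $\Pi=1$.

*Proof.* **Resampling a neighborhood.** Set $f=+\infty$ from time $M$ on. For $I=[jk,(j+1)k)$, put $a=\max(0,(j-1)k)$ and $b=(j+2)k$. Let $O_I$ be the oscillation of $S$ on $[a,b]$, and let $\gamma=f_{t_I}=\min_If$. Both $S_a-\gamma$ and $S_b-\gamma$ are within $O_I$ of $X_I$. Define
$$\mathcal H_I(x)=\{S_t-f_t\le S_a-\gamma+2x\ \ \forall t<a\}\cap\{S_t-f_t\le S_b-\gamma+2x\ \ \forall t\ge b\},$$
and $h_I(x)=\mathbb E[\psi(S_a-\gamma);\mathcal H_I(x)]$. The pair $(S_a,\mathcal H_I(x))$ is independent of the steps between $a$ and $b$.

If $O_I\le x$ and $X_I\ge X-x$, then $\mathcal H_I(x)$ holds and $X\le S_a-\gamma+2x$. So, for any event $V\subset\{O_I\le x\}$ determined by those steps,
$$\mathbb E[\psi(X);V,\ X_I\ge X-x]\le e^{2\lambda x}\,\mathbb P(V)\,h_I(x).\tag{4}$$

Conversely, choose $C'$ with $\mathbb P(O_I\le C'\sqrt k)\ge1/2$. When this event and $\mathcal H_I(x)$ both hold, $I$ or a neighboring cell comes within $2x+C'\sqrt k$ of the maximum. Moreover $X\ge S_a-\gamma-C'\sqrt k$. Thus
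$$\sum_Ih_I(x)\le6e^{C'\lambda\sqrt k}\,T(k,2x+C'\sqrt k).\tag{5}$$

Put $C''=4+2C'$ and apply (F2) with $u=4C''\lambda+c_0/(2\sqrt k)$. For small $\lambda_0$ this gives
$$e^{C''\lambda x}\,\mathbb P(O_I>x/2)\le Ce^{-cx/\sqrt k}\quad\text{if }\lambda^2k\le1\text{ or }\lambda k\le2\lambda_0x.\tag{6}$$

**Part (a).** Let $T^*=\max_{k_0\le k\le\ell}T(k,\sqrt k)$, where the constant $k_0$ is chosen below and an empty maximum is $0$. We claim that for $x^2\ge\max(k,k_0)$,
$$T(k,x)\le2(x^2/k)e^{\lambda x}(T^*+\Pi).\tag{7}$$
If $x^2\ge\ell$, use $\psi(X)\le e^{\lambda x}\psi(X_I)$ on the event in question, together with $\sum_I\mathbb E\psi(X_I)\le\max(1,\ell/k)\Pi$. Otherwise, group the $k$-cells into $k'$-cells with $x^2\le k'<2x^2$. This proves (7). Since $T$ increases with $x$, it remains to prove $T^*\le C\Pi$.

Fix $k_0\le k\le\ell$, and split $T(k,\sqrt k)$ according to $O_I$. By (4)–(7), the ranges $2^{i-1}A\sqrt k<O_I\le2^iA\sqrt k$, $i\ge1$, contribute at most
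$$C(T^*+\Pi)\sum_{i\ge1}(2^iA)^2e^{-c2^iA}.$$
The constants here do not depend on $k_0$. Fix $A$ so that this is at most $(T^*+\Pi)/2$.

Now consider $O_I\le A\sqrt k$. The first cell contributes at most $\Pi$. For any other cell, $t_I-a$ and $b-t_I$ lie in $[k,2k]$. By (F1), for large $k_0$, the value $S_{t_I}$ exceeds both $S_a$ and $S_b$ by more than $2A\sqrt k$ with probability at least $c_A$.

Together with $\mathcal H_I(A\sqrt k)$, this forces $t^*\in[a,b)$ and $X\ge S_a-\gamma$. At most three cells satisfy $t^*\in[a,b)$, so these $h_I(A\sqrt k)$ sum to at most $3\Pi/c_A$. By (4), $T^*\le C\Pi+(T^*+\Pi)/2$. Since $T^*$ is finite, (a) follows.

**Part (b).** Let $O_k$ be $O_I$ for the $k$-cell containing $t^*$. Considering $k/2<|s-t^*|\le k$ gives
$$D\le\sum_kO_k\mathbf 1\{O_k>k/(2\theta)\}.$$
Terms with $O_k\le\sqrt k$ require $k<4\theta^2$, and contribute at most $C\theta\Pi$ in total. For $x=2^i\sqrt k>k/(2\theta)$ with $i\ge1$, (4)–(6) and (a) give
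$$\mathbb E[\psi(X);x/2<O_k\le x]\le C(x^2/k)e^{-cx/\sqrt k}\Pi.$$
Multiplying by $x$ and summing over these $x$ gives at most $C\sqrt k\min(1,\theta^2/k)\Pi$. The sum over powers of two $k$ is at most $C\theta\Pi$. ∎

### A.3 Staying below a high barrier

**Lemma A.2.** *Fix $\kappa>0$. Let $L\ge C_\kappa$ and $z=\sqrt{\log L}$. Take integer times $L^{20}\le t_1<\dots<t_r$ with $r\le L^2$ and $t_{i+1}/t_i\ge1+\kappa/z^2$, and levels $u_i\ge z/4$. Then*
$$\mathbb P(S_{t_i}\le u_i\sqrt{t_i}\ \ \forall i)\le\exp\Big(-c_\kappa\sum_i\bar\Phi(u_i)\Big)+L^{-5}.$$

*Proof.* The event is monotone in each of the $r$ independent increments. By (F1), replacing them one at a time by Gaussian increments costs at most $L^{-7}$. We obtain standard normal variables $\xi_i$ with correlations $\varrho_{ij}=e^{-|\log t_i-\log t_j|/2}$.

Group the indices by cutting the axis of $\log t$ into intervals of length $z^3$. Keep the even or the odd groups, whichever carry half of $\sum_i\bar\Phi(u_i)$. Correlations between kept groups are at most $e^{-z^3/2}$.

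By the normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1), replacing correlations $\varrho_{ij}\in[0,1/2]$ by zero changes a Gaussian distribution function by at most $C\sum\varrho_{ij}$. So we may treat the kept groups as independent, at a further cost $L^{-7}$.

A group has at most $C_\kappa z^5$ indices. If $u_j\ge u_i$, considering $\xi_i+\xi_j$ gives
$$\mathbb P(\xi_i>u_i,\xi_j>u_j)\le\bar\Phi\big(u_i\sqrt{2/(1+\varrho_{ij})}\big)\le\bar\Phi(u_i)\,e^{-c_\kappa\min(|i-j|,z^2)}.$$
The number $Q$ of exceedances in a group thus satisfies $\mathbb EQ^2\le C_\kappa\mathbb EQ$. The second moment inequality gives $\mathbb P(Q=0)\le e^{-c_\kappa\mathbb EQ}$. Multiply over the groups. ∎

### A.4 Bracketing entropy

The *gap* of a class of events is its union minus its intersection.

**Proposition A.3.** *For $0<\eta\le1$, the events $\{S_t\le g_t\ \forall t\le n\}$, $g\in[-\infty,\infty]^n$, can be split into at most $e^{CH(\eta)}$ classes whose gaps have $\mathbb P$-probability at most $C\eta$. Here, with $L_\eta=\log(e^2+n\eta^2)$,*
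$$H(\eta)=\begin{cases}n\log\big(e/(n\eta^2)\big),&n\eta^2\le1,\\ \eta^{-2}L_\eta\log L_\eta,&n\eta^2>1.\end{cases}$$

*Proof.* **Step 1: the classes.** Let $S'=S+\upsilon$, where $\upsilon$ is independent and uniform on $(0,1/\sigma)$. After rounding $g$ down to the lattice and adding $1/\sigma$, our event becomes $\{S'\le g\}$. By (F3), $S'_M$ has density at most $C/\sqrt M$.

Split time into the $J$ blocks $[M,2M)$, where $M\le n$ is a power of two, and put $g=+\infty$ after $n$. By Kolmogorov's inequality, outside an event of probability $C\eta$ we have $|S'|<J\sqrt M/\eta$ on every block. We may therefore clip $g$ at $\pm J\sqrt M/\eta$.

Each block will receive a precision $\varepsilon_M\in(0,1]$. On that block put
$$\theta=\varepsilon_M\sqrt M,\qquad\tilde g_t=\min_{M\le s<2M}(g_s+|t-s|/\theta).$$
The function $\tilde g$ is $1/\theta$-Lipschitz. Record it on a grid with steps of order $\max(1,\theta^2)$ in time and $\theta$ in space. This gives a function $f$ with $f\le\tilde g\le f+\theta$, taken from a fixed set of log-cardinality at most
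$$C\log\frac{2J}{\eta\varepsilon_M}+CM\log\Big(1+\frac1{M\varepsilon_M^2}\Big).\tag{8}$$
A class consists of the barriers with the same precisions and the same $f$.

A path in the gap satisfies $S'\le g$ for some $g$ in the class, but not $S'\le f$. Take the first block where it exceeds $f$. Define $X,t^*,D$ as in Lemma A.1 for the walk $S_t-S_M$ on this block. Then $S'_{t^*}-D\le\tilde g_{t^*}\le f_{t^*}+\theta$. So the path lies in $\mathcal A_M\cap\mathcal G_M$, where
$$\mathcal A_M=\{S_t\le f_t\ \forall\, 1\le t<M/2\},\qquad\mathcal G_M=\{0<S'_M+X\le D+\theta\}.$$
The pair $(X,D)$ is independent of the walk up to time $M$. The unweighted Lemma A.1(b) gives
$$\mathbb P(\mathcal G_M)\le C\varepsilon_M,\qquad\text{and}\qquad\mathbb P(\mathcal A_M\cap\mathcal G_M)\le C\varepsilon_M\mathbb P(\mathcal A_M)\ \text{ if }\theta\ge1.\tag{9}$$
The first bound uses the density of $S'_M$. The second uses (F3) for $S_M-S_{\lfloor M/2\rfloor}$.

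**Step 2: the precisions.** If $n\eta^2\le1$, take $\varepsilon_M=\eta M/n$. Summing (8) and (9) finishes this case.

Otherwise write $L=L_\eta$ and $z=\sqrt{\log L}$. For $M\le\eta^{-2}$ take $\varepsilon_M=\eta^3M$. These blocks contribute $C\eta$ to the gap and $C\eta^{-2}$ to the second term of (8). At most $CL$ blocks remain. If $L$ is bounded, give them precision $\eta$, and (8) and (9) again conclude.

For large $L$, call a block *late* if $M\ge L^{21}/\eta^2$. Call a late block *low* if $\min g\le z\sqrt M/2$ on it. Assign the precisions as follows.

- The $O(\log L)$ remaining blocks that are not late, and the first $\lceil L^{1/3}\rceil$ low blocks, receive $\eta L^{-1/3}$. They contribute $C\eta$ to the gap.
- The other late blocks, called *ordinary*, receive $c_1\eta/z$, where $c_1$ is a small constant. For them $\theta\ge1$.

There are at most $2^{CL}$ assignments. The second term of (8) is at most $C\varepsilon_M^{-2}$, which sums over these blocks to at most $CLz^2/\eta^2$. Since $J\le C(L+\log(1/\eta))$, the first terms, over all blocks, also sum to at most $CLz^2/\eta^2$. It remains to bound the gap coming from ordinary blocks.

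**Step 3: survival.** Put $\Psi=\bar\Phi+L^{-10}$. Considering arguments below and above $5z$ shows that $\log\Psi$ is $C_0z$-Lipschitz for a universal $C_0$. On a late block, let $\lambda=C_0z/\sqrt M$, and let $\ell$ be the largest power of two not exceeding $\lambda^{-2}$. For each $\ell$-cell $I$ of the block, let $t_I\in I$ minimize $f$. Put
$$u_I=\max(f_{t_I}/\sqrt{t_I},\ z/4),\qquad\Lambda_M=\sum_I\bar\Phi(u_I)\le Cz^2\bar\Phi(z/4)\le1.$$
On a low block, $\Lambda_M\ge\bar\Phi(z/2)\ge L^{-1/7}$. On any other late block, $f\ge(z/2-1)\sqrt M$, so $u_I=f_{t_I}/\sqrt{t_I}$.

Apply Lemma A.2 to the even or the odd cells, whichever carry more weight. This gives
$$\mathbb P(\mathcal A_M)\le\exp\Big(-c\sum_{\text{late }M'\le M/4}\Lambda_{M'}\Big)+L^{-5}.\tag{10}$$
An ordinary low block follows at least $L^{1/3}$ low blocks, so it has $\mathbb P(\mathcal A_M)\le2L^{-5}$. By (9), such blocks contribute at most $C\eta$ in total.

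**Step 4: ordinary blocks that are not low.** We claim that for $d\ge1$,
$$\mathbb P(\mathcal A_M,\ x<S_M\le x+d)\le C\lambda d\,\mathbb P(\mathcal A_M)\Psi(x/\sqrt M).\tag{11}$$
If $S_M-S_{M-\ell}\in(y,y+d]$, one of its two halves exceeds $y/2$. Apply (F2) to that half and (F3) to the other. The probability is at most $C\lambda d\min(1,e^{-2\lambda y})$.

At $y=x-S_{M-\ell}$ this bound is increasing in the steps, while $\mathcal A_M$ is decreasing. By Harris's inequality, the expectation of their product is at most the product of their expectations. With $Y$ an independent standard exponential variable, (F1) gives
$$\mathbb E\min(1,e^{-2\lambda(x-S_{M-\ell})})=\mathbb P\big(S_{M-\ell}+Y/(2\lambda)>x\big)\le C\Psi(x/\sqrt M)\,\mathbb Ee^{Y/2}.$$
This proves (11).

Take $\psi(x)=\Psi(-x/\sqrt M)$, and choose $c_1$ so that $\lambda\theta\le\lambda_0$. Condition on $(X,D)$ and apply (11) with $x=-X-2$ and $d=D+\theta+2$. Lemma A.1(b) yields
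$$\mathbb P(\mathcal A_M\cap\mathcal G_M)\le C\lambda\theta\,\Pi\,\mathbb P(\mathcal A_M)\le C\eta\,\Pi\,\mathbb P(\mathcal A_M).$$

For a cell $I$ starting at $a$, we have $X_I\le S_a-S_M+O-f_{t_I}$, where $O$ is the oscillation on $I$. The variable $O$ is independent of $S_a-S_M$, and $\mathbb Ee^{\lambda O}\le C$. Using (F1) twice,
$$\mathbb E\psi(X_I)\le C\big(\mathbb P(S_a>f_{t_I})+L^{-10}\big)\le C\Psi(u_I).$$
Hence $\Pi\le C(\Lambda_M+L^{-9})$. Finally, (10) and $\Lambda_M\le1$ give $\sum_M\mathbb P(\mathcal A_M)(\Lambda_M+L^{-9})\le C$. ∎

### A.5 Proof of Theorem 3.1: upper bound

An envelope is the intersection of an upper and a lower constraint on each half of the coordinates. The reflection $\omega_i\mapsto N+1-\omega_{n+1-i}$ preserves $P$ and exchanges the halves. By (F4), Proposition A.3 therefore holds for all envelopes under $P$.

Put $\eta_i=2^i\eta$, and use a single class at the first level where $\eta_i\ge1$. Let $E_i^+$ and $E_i^-$ be the union and intersection of the class of $E$ at level $i$. Then
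$$|(P_K-P)(E)|\le C\eta+\max_\pm|(P_K-P)(E_0^\pm)|.$$
There are at most $e^{CH(\eta_i)}$ differences $\mathbf 1_{E_i^\pm}-\mathbf 1_{E_{i+1}^\pm}$. Each is bounded by $1$ and has second moment at most $C\eta_i$. Telescoping and Bernstein's maximal inequality give
$$\Delta\le C\eta+C\sum_{i:\,\eta_i<1}\Big(\sqrt{\eta_iH(\eta_i)/K}+H(\eta_i)/K\Big).$$

If $K\le n^{3/2}$, take $\eta=(L\log L/K)^{1/3}\ge n^{-1/2}$. Then $\rho\asymp\min(1,\eta)$, and we may assume $\eta<1$. We have $L_{\eta_i}\le C(L+i)$, so $H(\eta_i)\le C4^{-i}(1+i)^2K\eta$. Thus $\Delta\le C\eta$.

If $K>n^{3/2}$, take $\eta=\rho=n^{1/4}K^{-1/2}$. The terms $\sqrt{\eta_iH(\eta_i)}$ decay geometrically, up to logarithms, on both sides of $\eta_i\approx n^{-1/2}$. Their sum is at most $Cn^{1/4}$. Also
$$\sum_iH(\eta_i)\le Cn\log^2(eK/n^{3/2})\le Cn^{1/4}\sqrt K.$$
Again $\Delta\le C\eta$. ∎

### A.6 Proof of Theorem 3.1: lower bound

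Put $\nu=\lfloor n/2\rfloor$.

**Lemma A.4.** *Fix $\delta\in(0,1)$ and $\beta\ge0$. For $n\ge C_{\delta,\beta}$, there is a barrier $g$ on a set of times $\mathcal T$ that is exceeded with $P$-probability at most $\delta/2$ and has the following property. Let $F_t$ be the event that $S_\nu\ge\beta\sqrt n$ and that $t$ is the only time of $\mathcal T$ at which $S>g$. Then*
$$\sum_{t\in\mathcal T}\min\big(P(F_t),\sqrt{P(F_t)/K}\big)\ge c_{\delta,\beta}\,\rho.$$

*Proof.* **Step 1: peaks on a grid.** Let $W\ge2$ and $h\ge h_0$, where $h_0$ is a large integer constant. Put $u_\pm=\mathbb P(\pm S_{ih}\ge0\ \forall i\le W)$.

A walk of $4W$ grid steps has its maximum at an index in $[W,3W]$ with probability at least $c$. To see this, let the outer quarters oscillate little, the second quarter rise and the third fall. Each of these indices is a maximizer with probability at most $u_+u_-$. Hence $u_+u_-\ge c/W$.

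For $0<i<W$, require the grid steps into and out of $ih$ to be at least $2\sqrt h$ and at most $-2\sqrt h$. This shows that $S_{ih}$ exceeds every other $S_{jh}$, $0\le j\le W$, by at least $2\sqrt h$ with probability at least $c/W$.

These events are disjoint, and $\mathbb P(\operatorname{osc}_\ell>C_1\sqrt\ell)$ is as small as we wish for large $C_1$. So, for any $\ell\ge Wh$, at least half of them keep probability $c/(2W)$ after intersection with $\{\operatorname{osc}_\ell\le C_1\sqrt\ell\}$. Call such an intersection a *peak at $i$*.

**Step 2: separate visits.** We choose $C_2\ge C_1+2$ large, then $A$ large, then $\kappa$ small, and finally $n$ large. Define $B=\lceil L\log L/(10A)\rceil$, and define $z$ by $B\bar\Phi(z)=\kappa$. For small $\kappa$, $z$ is large and $\log L\le z^2\le2\log(B/\kappa)$. For $1\le b\le B$ put
$$t_b=\Big\lfloor\frac{n\,e^{-(B-b)A/z^2}}{100z^2}\Big\rfloor,\quad\ell_b=\lfloor t_b/z^2\rfloor,\quad\gamma_b=z\sqrt{t_b},\quad I_b=[t_b,t_b+2\ell_b].$$
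These intervals are disjoint. Since $(B-1)A/z^2\le L/10$,
$$\ell_1\ge c_{A,\kappa}\,ne^{-L/5}\ge c_{A,\kappa}\,n^{4/5}.\tag{12}$$
As $B\le C\log^2n$, rounding errors and the errors in (F1) are negligible below. Define
$$U_b=\{\max_{I_b}S>\gamma_b-\sqrt{\ell_b}\},\qquad U_b'=\{\gamma_b-\sqrt{\ell_b}<S_{t_b}\le\gamma_b\}\subset U_b,$$
$$V=\bigcup_b\{\max_{I_b}S>\gamma_b+C_2\sqrt{\ell_b}\}.$$

After exceeding a level during $I_b$, the walk ends $I_b$ above that level minus $2\sqrt{\ell_b}$ with probability at least $1/2$, by Chebyshev's inequality. This maximal inequality and (F1) give, with universal constants,
$$c\kappa/B\le\mathbb P(U_b')\le\mathbb P(U_b)\le C\kappa/B,\qquad\mathbb P(V)\le C\kappa e^{-C_2}.$$

Now start the walk at any time of $I_a$, from a position at most $\gamma_a+C_2\sqrt{\ell_a}$. The same argument bounds the probability of $U_{a+j}$ by $q_j=2\bar\Phi(v_j)+o(1/B)$, where
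$$v_j=\frac{d-C_2-3}{\sqrt{d(1+r)+2}},\qquad r=e^{-jA/(2z^2)},\qquad d=z^2(1-r).$$
Here $d\ge c\min(jA,z^2)$, so $v_j>0$. Also $v_j^2\ge z^2(1-r)/(1+r)-C_3$, where $C_3$ depends only on $C_2$. For $j>z^4$ this gives $v_j^2\ge z^2-C_3-1$. Splitting the sum at $z^4$,
$$q:=\sum_{j<B}q_j\le C_4\big(e^{-cA}+z^4e^{-cz^2}+\kappa\big)+o(1),$$
where $C_4$ depends only on $C_2$. So $q$ can be made as small as we wish.

Let $Y_b=U_b'\setminus\bigcup_{a<b}U_a$. By the Markov property and Bonferroni's inequality, $\mathbb P(\bigcup_bU'_b)\ge c\kappa(1-q)$. Outside $V$, two of the events $U_b$ occur with probability at most $C\kappa q$. Therefore
$$\sum_b\mathbb P(Y_b)\ge c\kappa(1-q)-C\kappa e^{-C_2}-C\kappa q\ge c\kappa/2.$$
From now on, constants may depend on $\delta$ and $\beta$. Since $\mathbb P(Y_b)\le C\kappa/B$, at least $cB$ indices satisfy $\mathbb P(Y_b)\ge c/B$.

**Step 3: the barrier.** Put
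$$W=\min\big(1+\lceil(K/B)^{2/3}\rceil,\ \lfloor\ell_1/h_0\rfloor\big),\qquad h_b=\lfloor\ell_b/W\rfloor.$$
Let $\mathcal T$ consist of the times $t_b+\ell_b+ih_b$ for $0\le i\le W$, with $g=\gamma_b$ there. By (F4), the barrier is exceeded with $P$-probability at most a universal multiple of $\kappa$, which we make at most $\delta/2$.

Fix $b$ with $\mathbb P(Y_b)\ge c/B$, and an index $i$ retained in Step 1. Let $t$ be the corresponding time. Require the following in turn.

1. $Y_b$ occurs.
2. The steps in the second half of $I_b$ form a peak at $i$. This has probability at least $c/W$.
3. The increment over the first half of $I_b$ puts $S_t$ in $(\gamma_b,\gamma_b+2\sqrt{h_b}]$. By (F3), the conditional probability is at least $cW^{-1/2}$.
4. No later $U_a$ occurs, and $|S|\le\sqrt n$ at the end of $I_B$. The walk leaves $I_b$ within $C_2\sqrt{\ell_b}$ of $\gamma_b$, so Step 2 and Chebyshev's inequality give conditional probability at least $1/2$.
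5. $S_\nu\in[\beta\sqrt n,(\beta+1)\sqrt n]$. By (F1), the conditional probability is at least $c$.

These conditions imply $F_t$. By (F4), at least $cBW$ times satisfy $P(F_t)\ge c/(BW^{3/2})$. The sum in the lemma is thus at least
$$c\min\big(W^{-1/2},\ B^{1/2}W^{1/4}K^{-1/2}\big).$$

If $W$ equals the first term in its definition, this is at least $c\min(1,(B/K)^{1/3})\ge c\rho$.

Otherwise (12) gives $cne^{-L/5}\le W\le3K^{2/3}$. Then $e^L\le e^2+Ce^{L/5}$, so $L$ is bounded and $W\ge cn$. The sum is then at least $cn^{1/4}K^{-1/2}\ge c\rho$. ∎

We now select checkpoints according to the simulations. Let $\mathcal J=\{t:P_K(F_t)>P(F_t)\}$, and define the envelope
$$E_{\mathcal J,x}=\{S_t\le g_t\ \ \forall t\in\mathcal T\setminus\mathcal J,\ \ S_\nu\ge x\},$$
where $x\le\beta\sqrt n$ may be any function of $\mathcal J$. Its intersection with $F=\bigcup_tF_t$ is $\bigcup_{t\in\mathcal J}F_t$.

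For an event of probability $\pi\le1/2$, the positive part of $P_K-P$ has mean at least $c\min(\pi,\sqrt{\pi/K})$ (Berend and Kontorovich, 2013). By Lemma A.4, the part of the envelope inside $F$ thus has mean deviation at least $c_*\rho$, with $c_*=c_*(\delta,\beta)>0$.

Given which simulations fall in which $F_t$, the others are independent with law $P(\cdot\mid F^c)$. The part outside $F$ therefore has conditional mean deviation $(P_K-P)(F^c)\,P(E_{\mathcal J,x}\mid F^c)$. Hence
$$\mathbb E(P_K-P)(E_{\mathcal J,x})\ge c_*\rho-K^{-1/2}.\tag{13}$$
Take $\delta=1/2$, $\beta=0$ and $x=-\infty$. Together with (3), this gives $\Delta\ge c\rho$. ∎

### A.7 Proof of Theorem 4.1

Part 1 follows from Corollary 3.2, since $\rho\to0$.

For Part 2, put $L=\log n$ and $z=\sqrt{\log L}$. The hull grows with $K$, so we may assume $\sqrt L\le K=o(Lz^2)$. Consider the $r\asymp Lz^2$ times $t_i=\lceil\sqrt n\,e^{i/z^2}\rceil\le n/2$, $i\ge1$. Fix a small $\varepsilon>0$ and define $u$ by $\bar\Phi(u)=\varepsilon/K$. Then $u\ge z/4$ for large $n$.

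By (F1) and (F4), some simulation exceeds $u\sqrt{t_i}$ at a given time $t_i$ with probability at most $C\varepsilon$. By Markov's inequality, with probability at least $1-C\varepsilon$ the hull lies below $u\sqrt{t_i}$ at half of these times or more. In that case, Lemma A.2 and (F4) bound its $P$-probability by
$$C\big(e^{-c\varepsilon r/K}+L^{-5}\big)\to0.$$
Letting $\varepsilon\to0$ concludes. ∎

### A.8 Proof of Theorem 4.2

Constants may depend on $\delta$. In the stated range $\rho\ge K^{-1/3}$. By the choice of $c_\delta$ and $C_\delta$, both $n^{-1/2}$ and $K^{-2/5}$ are as small a multiple of $K^{-1/3}$ as we wish. By (F3) and (F4), the atoms of $S_\nu$ under $P$ are at most $C/\sqrt n$.

**Part 1.** Choose $\beta$ such that $P(S_\nu\ge\beta\sqrt n-2)\le(1-\delta)/2$. We may assume $c_*\le1-\delta$ in (13). Put $\zeta=c_*\rho/4$.

Let $x$ be the smallest lattice value with $P(E_{\mathcal J,x})\le1-\delta-\zeta$. It is at most $\beta\sqrt n$, and it is finite because $P(E_{\mathcal J,-\infty})\ge1-\delta/2$. By minimality, $P(E_{\mathcal J,x})\ge1-\delta-\zeta-C/\sqrt n$. So (13) shows that
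$$\Gamma=\max\{P_K(E):P(E)\le1-\delta-\zeta\}$$
has mean at least $1-\delta+\zeta$.

Changing one simulation changes $\Gamma$ by at most $1/K$. By McDiarmid's inequality, $\Gamma\ge1-\delta$ except with probability $e^{-2K\zeta^2}\le\zeta/2$. Output a maximizer when $\Gamma\ge1-\delta$, and the whole space otherwise. This envelope is fitted at level $\delta$. Its miscoverage is at least $(\delta+\zeta)(1-\zeta/2)\ge\delta+\zeta/2$.

**Part 2.** Put $\delta'=\delta-K^{-2/5}\ge\delta/2$. Let $E^*$ have minimal width $w^*$ among the envelopes with $P(E)\ge1-\delta'$.

*Narrower envelopes lose coverage.* We claim that for integers $0\le r\le\sqrt n$,
$$w(E)\le w^*-2Nr\quad\Longrightarrow\quad1-P(E)\ge\delta'+(cr-C)/\sqrt n.\tag{14}$$
This is clear if $P(E)\le(1-\delta)/2$, so assume otherwise. For $r=0$, lowering $R^+_\nu$ by one gives width below $w^*$ and removes probability at most $C/\sqrt n$. The minimality of $w^*$ gives the claim.

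For $r\ge1$ we use Theorem 2 of Christofides et al. (2013). It states that if a family of $n$-subsets has probability $\pi$, the subsets outside it that differ from a member by one exchange have probability at least $\frac15\sqrt{N/(nm)}\,\pi(1-\pi)$.

All these neighbors of $E$ lie in the envelope $\{R^-_{i-1}\le\omega_i\le R^+_{i+1}\}$, where $R_0^-=1$ and $R^+_{n+1}=N$. This envelope contains $E$ and has width less than $w(E)+2N$. After $r$ such enlargements the width is still below $w^*$, so the probability is still below $1-\delta'$. Each enlargement has therefore added at least $c/\sqrt n$. This proves (14).

*The simulations leave room to narrow $E^*$.* Let $g$ be the upper boundary of $E^*$ in the units of $S$. Take a power of two $M\in(n/8,n/4]$, and put $X=\max_{M\le t<2M}(S_t-S_M-g_t)$.

Suppose a path of $E^*$ has $S_t>g_t-x$ at a time $t$ of this block. Then $-x<S_M+X\le0$, and the value at $t$ is within $x$ of the maximum $X$. For $x\ge1$, (F3), (F4) and the unweighted Lemma A.1(a) give
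$$\sum_{M\le t<2M}P\big(E^*\cap\{S_t>g_t-x\}\big)\le C\frac{x}{\sqrt M}\,T(1,x)\le C\frac{x^3}{\sqrt M}.$$

Take $x=c\sqrt MK^{-1/3}\ge1$, with $c$ so small that $K$ times this bound is at most $M/4$. By Markov's inequality, with probability at least $1/2$ there are $M/2$ times at which all simulations lying in $E^*$ stay at least $x$ below $g$. These simulations then fit in an envelope of width at most $w^*-\sigma xM/2$. Since $\sigma M\ge cN$, this is at most $w^*-2Nr$ with $r=\lfloor c\sqrt nK^{-1/3}\rfloor$.

By Hoeffding's inequality, $P_K(E^*)\ge1-\delta$ except with probability $e^{-2K^{1/5}}$. Outside this exception, the narrowest fitted envelope has width at most $w^*$. With probability at least $1/3$, it has width at most $w^*-2Nr$. By (14),
$$\operatorname{mis}(\widehat E)\ge\delta-K^{-2/5}-Cn^{-1/2}-e^{-2K^{1/5}}+cK^{-1/3}\ge\delta+c_\delta K^{-1/3}.\qquad∎$$
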